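# A Short Correctness Proof for Matching Histograms by Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst exploring a large table may want the $k$ histograms that lie closest to a target, without reading the whole table. The HistSim algorithm of Macke, Zhang, Huang and Parameswaran finds them by sampling. Their main theorem says that, with probability greater than $1-\delta$, its output is both well chosen and accurately drawn. We give a short proof with the same constants that relies on no cited result. It replaces their analysis of the top-$k$ search, built from four lemmas and an $\ell_1$ concentration theorem, by one inequality about one pair of candidates. The same inequality justifies a less demanding stopping rule. We also show that the theorem needs the last stage to use fresh samples: if earlier samples are counted, as the printed pseudocode allows, the failure probability can be arbitrarily close to 1.

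## 1. Introduction

Visual data exploration often comes down to searching many charts for a few with a given shape. Sampling makes this search fast, but the analyst must be able to trust the result.

*Motivating Example: Rail Data Exploration.* Dana has a year of ticket records and wants the ten stations whose hourly traffic most resembles that of an airport station. She needs to know that no busy station with a much better match was left out, and that the ten charts on her screen are close to the true ones.

Macke et al. [8] call these requirements *separation* and *reconstruction*. Their main result [8, Theorem 2] is that HistSim meets both with probability greater than $1-\delta$. This paper gives a simpler proof of that result.

**Key Challenges.** A proof has to deal with three obstacles.

*1. Many Candidates.* The search stops at a threshold that does not grow with the number of candidates, so we cannot take a union bound over them. The original proof gives each candidate a null hypothesis about a split point, converts deviation bounds into P-values, and analyzes a simultaneous test.

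*2. Many Bins.* The $\ell_1$ distance is not an average of samples. The original proof obtains its deviation bounds from a separate concentration theorem, based on McDiarmid's inequality.

*3. Selection.* The histograms to be displayed are chosen by looking at samples, which biases those samples.

**Our Contributions.** We treat the obstacles in the same order.

*1. One Pair.* A wrong guess contains a misordered pair of candidates. When we subtract their two stopping conditions, the split point cancels. The search then needs no null hypotheses, P-values or simultaneous test.

*2. One Sum of Signs.* What remains is a large deviation of a weighted sum of independent $\pm1$ variables, which takes a few lines to bound from scratch.

*3. A Necessary Correction.* We prove the theorem with fresh samples in the last stage, as the original proof tacitly requires. We show that it is false if earlier samples are pooled with them, and give a threshold at which pooling is safe.

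**Related Work.** We know of no proof of the theorem other than the original. Its concentration step has simpler known proofs [2, 10], but substituting them leaves the testing argument in place. What is new here is the analysis of the search and the counterexample. The other two stages use standard arguments, which we include in full. Section 5 gives further credit.

**Outline.** Section 2 states the guarantees. Section 3 contains the algorithm and the entire proof. Section 4 gives the counterexample, and Appendix A treats variants.

## 2. Problem Formulation

### 2.1 Histograms and Samples

A table has $N$ tuples. Each tuple belongs to one of $L$ *candidates* and falls in one of $v$ *bins*. (In [8], $L=|V_Z|$ and $v=|V_X|$.) Candidate $i$ has $N_i$ tuples and normalized histogram $p_i$. Its distance from the normalized target $q$ is
$$\tau_i^*=\|p_i-q\|_1 .$$
The parameters are $k\ge1$, $\varepsilon>0$, $\delta\in(0,1)$ and $\sigma\in[0,1]$. We call $i$ *frequent* if $N_i\ge\sigma N$.

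**Batches.** After an initial sample, the algorithm draws *batches*, one per candidate at a time. An arbitrary sampler chooses their sizes. It may use everything seen earlier, and the candidate labels of the tuples being drawn, but not the bins of those tuples. Given the past and the sizes, the new samples are independent, and those of candidate $i$ have law $p_i$. This is the with-replacement model in which [8] develops its theory.

### 2.2 Guarantees

The output is a set $M$ of candidates, with a normalized histogram $\hat p_i$ for each $i\in M$.

**Guarantee 1 (Separation).** $\tau_i^*-\tau_j^*<\varepsilon$ for every $i\in M$ and every frequent $j\notin M$.

**Guarantee 2 (Reconstruction).** $\|\hat p_i-p_i\|_1<\varepsilon$ for every $i\in M$.

## 3. The HistSim Algorithm

### 3.1 Algorithm Outline

Fix $m\le N$. Let $F(y)$ be the probability that $m$ tuples, drawn without replacement, include at most $y$ members of a given set of $\lceil\sigma N\rceil$ tuples.

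> **Algorithm 1 (HistSim [8]).**
>
> **Stage 1.** Draw $m$ tuples without replacement, and let $m_i$ be the number that belong to $i$. List the candidates by increasing $F(m_i)$. Prune the longest initial segment in which, for each $\ell$, the $\ell$th value is at most $\delta/(3(L-\ell+1))$. Let $A$ be the set of survivors. If $|A|\le k$, put $M=A$ and skip stage 2.
>
> **Stage 2.** In round $t=1,2,\dots$, put $\alpha_t=\delta/(3\cdot2^t)$. Estimate the distances from all earlier samples. Let $M$ consist of the $k$ members of $A$ with the smallest estimates, and let $s$ be midway between the $k$th and $(k+1)$st estimates.
>
> For each $i\in A$, draw a new batch, of size $n_i$ and normalized histogram $\hat p_i$. Put
> $$\hat\tau_i=\|\hat p_i-q\|_1,\qquad \rho_i=\sqrt{\frac{2}{n_i}\log\frac{2^v}{\alpha_t}}.$$
> Stop the search if
> $$\hat\tau_i+\rho_i\le s+\varepsilon/2\quad\text{for all } i\in M,\tag{1}$$
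> $$\hat\tau_j-\rho_j\ge s-\varepsilon/2\quad\text{for all } j\in A\setminus M.\tag{2}$$
> Condition (2) is waived when $s<\varepsilon/2$. An inequality about an empty batch counts as false.
>
> **Stage 3.** For each $i\in M$, draw a new batch of size at least
> $$n^*=\frac{2}{\varepsilon^2}\log\frac{3k\,2^v}{\delta}.$$
> Return $M$ and the normalized histograms of these batches.

**Relation to the Printed Pseudocode.** There is one point to note for each stage.

- In stage 1 we follow the text and Lemma 1 of [8], which prune the rejected candidates at level $\delta/3$. The printed line has $\delta$ and keeps the rejected candidates.
- In stage 2, [8] defines margins $\varepsilon_i=s+\varepsilon/2-\hat\tau_i$ inside $M$ and $\varepsilon_j=\hat\tau_j-s+\varepsilon/2$ outside it. A positive margin passes if $2^v e^{-n_i\varepsilon_i^2/2}\le\alpha_t$. This says $\varepsilon_i\ge\rho_i$, which is (1) or (2). Appendix A.1 covers other choices of tail bound.
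- In stage 3, the printed line counts earlier samples toward $n^*$. Section 4 shows that this makes the theorem false.

### 3.2 Controlling Sums of Signs

For $u\in\mathbb R^v$ and $g\in\{\pm1\}^v$,
$$\langle g,u\rangle\le\|u\|_1,\quad\text{with equality for } g=\operatorname{sgn}u,\tag{3}$$
where $\operatorname{sgn}0=1$. Because of (3), we only need Hoeffding's inequality [4] for $\pm1$ variables.

**Lemma 1 (Sums of Signs).** *Let $\xi_1,\dots,\xi_n$ be independent with values in $\{\pm1\}$. Let $Y=\sum_l c_l(\xi_l-\mathbb E\xi_l)$ and $V=\sum_l c_l^2>0$. Then $\mathbb P(Y\ge x)\le e^{-x^2/(2V)}$ for all $x\ge0$.*

*Proof.* Put $\phi(\lambda)=\log\mathbb Ee^{\lambda\xi_l}$. Since $\xi_l^2=1$, we have $\phi''=1-(\phi')^2\le1$, so $\phi(\lambda)\le\lambda\mathbb E\xi_l+\lambda^2/2$ for all real $\lambda$. By independence, $\mathbb Ee^{\lambda Y}\le e^{\lambda^2V/2}$. Apply Markov's inequality with $\lambda=x/V$. ∎

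For a fixed $g$ and a batch of size $n_i$, the variable $\langle g,\hat p_i-p_i\rangle$ is such a sum, with $V=1/n_i$. Each sample contributes the sign that $g$ gives to its bin.

### 3.3 Stage 1: Keeping the Frequent Candidates

The argument for this stage is Holm's [5].

**Lemma 2 (Pruning).** *Stage 1 prunes some frequent candidate with probability at most $\delta/3$.*

*Proof.* Suppose there are $h\ge1$ frequent candidates, and let $y$ be the largest integer with $F(y)\le\delta/(3h)$. If any of them is pruned, so is the first one in the list, say $i$. Its position $\ell$ satisfies $L-\ell+1\ge h$, so $m_i\le y$. A fixed frequent candidate owns at least $\lceil\sigma N\rceil$ tuples, so it has $m_i\le y$ with probability at most $F(y)$. Sum over the $h$ candidates. ∎

### 3.4 Stage 2: Catching a Misordered Pair

Call $(i,j)$ *misordered* if $i\in M$, $j\in A\setminus M$ and $\tau_i^*-\tau_j^*\ge\varepsilon$.

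**Lemma 3 (Search).** *The probability that stage 2 stops in round $t$ with a misordered pair is at most $\alpha_t$.*

*Proof.* Condition on the past and on the batch sizes of round $t$. This fixes $M$ and $s$. If there is a misordered pair, fix one, $(i,j)$, and put $f=\operatorname{sgn}(p_i-q)$.

Suppose (1) and (2) hold. Subtracting them gives
$$\hat\tau_i-\hat\tau_j+\rho_i+\rho_j\le\varepsilon\le\tau_i^*-\tau_j^* .$$
Hence, by (3) with $g=\operatorname{sgn}(\hat p_j-q)$,
$$\rho_i+\rho_j\;\le\;(\tau_i^*-\hat\tau_i)+(\hat\tau_j-\tau_j^*)\;\le\;\langle f,p_i-\hat p_i\rangle+\langle g,\hat p_j-p_j\rangle.\tag{4}$$
For each fixed $g$, the right side is a sum as in Lemma 1 with $V=1/n_i+1/n_j$. Moreover,
$$(\rho_i+\rho_j)^2\ge\rho_i^2+\rho_j^2=2V\log(2^v/\alpha_t).$$
So this sum reaches $\rho_i+\rho_j$ with probability at most $\alpha_t/2^v$. There are $2^v$ choices of $g$, for a total of $\alpha_t$.

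If (2) is waived, then (1) alone gives $\hat\tau_i+\rho_i<\varepsilon\le\tau_i^*$. The same argument applies with every term involving $j$ deleted. ∎

**A Less Demanding Stopping Rule.** The proof needs only $\sqrt{\rho_i^2+\rho_j^2}$ on the left of (4). Lemma 3 therefore also holds for the rule that stops when
$$\hat\tau_i-\hat\tau_j+\sqrt{\rho_i^2+\rho_j^2}\le\varepsilon\qquad\text{for all } i\in M,\ j\in A\setminus M .$$
This rule has no split point, and it passes whenever (1) and (2) both hold. For equal batch sizes, its margin is the one that $\rho_i+\rho_j$ would give with twice as many samples.

### 3.5 Stage 3 and the Main Theorem

**Theorem 1** ([8, Theorem 2]). *For every table, target and sampler, the probability that Algorithm 1 returns an output violating Guarantee 1 or Guarantee 2 is less than $\delta$.*

In particular, for any sampler under which the algorithm halts almost surely, both guarantees hold with probability greater than $1-\delta$.

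*Proof.* Guarantee 1 fails only if a frequent candidate is pruned or the search stops with a misordered pair. By Lemmas 2 and 3, this has probability at most $\delta/3+\sum_{t\ge1}\alpha_t=2\delta/3$.

For Guarantee 2, condition on the first two stages and on the final batch sizes. By (3), a failure means that $\langle g,\hat p_i-p_i\rangle\ge\varepsilon$ for some $i\in M$ and some $g\in\{\pm1\}^v$. The two constant vectors $g$ give 0. By Lemma 1, the probability of failure is at most
$$k(2^v-2)\,e^{-n^*\varepsilon^2/2}<\delta/3 .$$
Adding the two bounds completes the proof. ∎

## 4. Reusing Samples in Stage 3

Call stage 3 *pooled* if it tops up each candidate's earlier samples to $n^*$ and returns their combined histogram. Pooling does not affect Guarantee 1. For Guarantee 2, a union bound over only $k$ candidates is no longer valid, because the pooled samples helped to choose those candidates. No other proof can avoid this problem.

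**Proposition 1.** *Fix $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $m$. With a pooled stage 3, there are tables and samplers for which Guarantee 2 fails with probability arbitrarily close to 1. This holds whether or not the last round's batch joins the pool.*

*Proof.* Take $k=1$, $\sigma=0$ and $v=3$. Then $F(m_i)=1$, so nothing is pruned. Put $c=\varepsilon/8$ and $q=(c,0,1-c)$. Give every candidate the histogram $(\eta,1-\eta,0)$, for a rational $\eta\in(0,c)$.

A histogram $(x,1-x,0)$ is at distance
$$2-2\min(x,c)\in[2-\varepsilon/4,\;2]\tag{5}$$
from $q$. In particular, (1) fails whenever (2) is waived, so no round with an empty batch can stop the search.

Choose $b$ so that a batch of size $b$ in round 3 has $\rho_i\le\varepsilon/4$. Choose an integer $n\ge\max\{n^*,3(m+b)\}$. The sampler acts as follows.

- *Round 1.* It draws nothing from one candidate and $n$ samples from each of the others. With probability $1-(1-\eta^n)^{L-1}$, some candidate $w$ gets all $n$ samples in the first bin. Take $L$ large.
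- *Round 2.* It draws nothing from $w$ and $n'$ samples from each of the others. For large $n'$, with probability close to 1, all the others now have pooled first coordinate below $c$.
- *Round 3.* It draws $b$ samples from every candidate.

Suppose the two likely events occur. The pooled first coordinate of $w$ is at least $n/(n+m+b)\ge3/4$, both before and after round 3. By (5), round 3 chooses $M=\{w\}$. In that round, $s$ and every $\hat\tau_i$ lie in the interval in (5), so (1) and (2) hold. Stage 3 draws nothing, since $n\ge n^*$. The returned histogram has error at least $2(3/4-1/8)>\varepsilon$. ∎

This sampler is artificial, and the example says nothing about the experiments in [8]. It does lie within the scope of the theorem, which leaves the sampler free.

## 5. Related Work

**Learning Discrete Distributions.** Bounding an $\ell_1$ error by a union over sign vectors or subsets is classical, and [8] also does so. The estimate with the factor $2^v-2$ in our stage 3 appears in Weissman et al. [10]. Canonne [2] collects simple proofs of such bounds. In (4), the sign vector $f$ is fixed before the batch is drawn, so two candidates cost no more sign vectors than one.

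**Multiple Testing.** Lemma 2 is Holm's argument [5] for hypergeometric counts. The analysis of stage 2 in [8] is an intersection–union test [1]. We keep its insight that one wrong claim is enough to examine, but apply it to a pair, without hypotheses about $s$.

**Best-Arm Identification.** Guessing an answer and then verifying it is the framework of Karnin [6]. Bounding a difference of two empirical means directly, with variance proportional to $1/n_i+1/n_j$, is standard in A/B testing; see Kaufmann, Cappé and Garivier [7]. Inequality (4) carries that idea over to $\ell_1$ distances.

**Bias of Adaptive Samples.** Shin, Ramdas and Rinaldo [9] study how adaptive sampling, stopping and choosing bias a sample mean. Proposition 1 is an instance of this effect.

## 6. Conclusion

The correctness of HistSim follows from Holm's counting argument and one bound on sums of signs. Examining a single misordered pair removes the testing machinery from the search and shows that the split point is unnecessary. The last stage needs either fresh samples or a larger threshold, such as the one in Appendix A.3.

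## Appendix A. Extensions

The proof of Theorem 1 uses nothing in this appendix.

### A.1 Other Tail Bounds

Let $G_i(x)=\mathbb P(\|\hat p_i-p_i\|_1\ge x)$, given the past and the batch sizes. Lemma 3 remains true if stage 2 compares $\alpha_t$ with any upper bound on $G_i(\varepsilon_i)$, in place of the bound chosen in [8]. For this variant we condense the argument of [8].

A misordered pair has $\tau_i^*\ge s+\varepsilon/2$ or $\tau_j^*\le s-\varepsilon/2$. In the second case the test of $j$ is not waived. Fix $w\in\{i,j\}$ accordingly. By the triangle inequality, $D=\|\hat p_w-p_w\|_1\ge\varepsilon_w$, so stopping forces $G_w(D)\le\alpha_t$. If this can happen, let $x$ be the least possible value of $D$ with $G_w(x)\le\alpha_t$. Stopping then forces $D\ge x$, which has probability $G_w(x)\le\alpha_t$.

### A.2 Batches Drawn Without Replacement

Theorem 1 also holds if each batch is drawn without replacement from all of its candidate's tuples, independently of the other batches. We follow Chvátal [3]. For $\lambda\ge0$, write
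$$e^{\lambda\xi}=e^{-\lambda}\bigl(1+(e^{2\lambda}-1)\mathbf 1[\xi=1]\bigr)$$
and expand the product over a batch. All coefficients are nonnegative, and any $r$ given draws are all $+1$ with probability at most $\mathbb P(\xi=1)^r$. So the moment generating function of the batch sum is at most its value for independent draws. For $\lambda<0$, reverse the signs. Our weights are constant within each batch, so every use of Lemma 1 remains valid.

This does not cover a single scan in which later rounds see only unread tuples, as in the FastMatch implementation of [8]. We make no claim about that model.

### A.3 A Safe Threshold for Pooling

**Proposition 2.** *Theorem 1 holds when stage 3 pools all samples, including those of the last round, provided $k$ is replaced by $L$ in $n^*$.*

*Proof.* Fix a candidate $i$ and a nonconstant $g\in\{\pm1\}^v$. Let $n$ and $\hat p_i$ describe all samples of $i$ drawn so far, and put
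$$W=\exp\bigl(n\varepsilon\langle g,\hat p_i-p_i\rangle-n\varepsilon^2/2\bigr),$$
with $W=1$ while $n=0$. By the proof of Lemma 1, each batch multiplies $W$ by a factor of conditional mean at most 1. The same holds for the stage 1 sample by A.2, after conditioning on the candidate labels. By Fatou's lemma, the final value of $W$, taken as 0 on runs that never halt, has mean at most 1.

If $i$ is returned with $\langle g,\hat p_i-p_i\rangle\ge\varepsilon$, then $W\ge e^{n^*\varepsilon^2/2}=3L2^v/\delta$. Apply Markov's inequality and sum over the $L(2^v-2)$ pairs $(i,g)$. This shows that Guarantee 2 fails with probability less than $\delta/3$. The bound for Guarantee 1 is unchanged. ∎
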